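# A Short Proof of the Uniqueness Criterion for L₁-Optimal Low-Pass FIR Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the Grossmann–Eldar theorem on type-I low-pass filters of order $2M\ge 2$ that minimize a positively weighted $L_1$ error over a passband and a stopband. If an optimal amplitude response is not identically 0 or 1, then its error changes sign $M$ or $M+1$ times inside the bands, and the optimum is unique exactly in the second case. Both assertions are derived from one factorization of the error, with no case analysis of the signs at the transition band and no interval-by-interval estimates. An example shows that the two constant responses must be excluded.**

***Index Terms*—FIR filters, $L_1$ approximation, Rolle's theorem, sign changes, uniqueness.**

## I. Introduction

Designing a linear-phase finite impulse response (FIR) low-pass filter amounts to approximating a step by a cosine polynomial on two frequency bands. Under the minimax criterion the solution is unique, and it can be recognized by the alternation of its error [1]. Under the $L_1$ criterion there may be many solutions. Jackson's uniqueness theorem [2] concerns a continuous function on a single interval, and does not cover this problem.

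Grossmann and Eldar [3, Theorems 2 and 4] showed that, apart from constant responses, uniqueness is decided by a count. For filters of order $2M$, the optimal error has $M$ or $M+1$ sign changes, and the solution is unique if and only if there are $M+1$. This is the main structural result of their paper, and it underlies the second-order convergence of their design algorithm. Its hard part is to produce a second optimal filter when there are only $M$ sign changes.

Several related results are known. General conditions for $L_1$ optimality appear in [4], [5]. Sufficient conditions for uniqueness, for functions with a jump on a single interval, are studied in [6]. Closest to the present problem is the result of Foucart and Lasserre [7, Proposition 7]: a monic polynomial of least $L_1$ norm on a union of intervals is unique exactly when its roots are simple and lie inside the intervals. They obtain a second solution by sliding a root through a gap. That step does not apply directly to a filter, whose error is a different polynomial on each band. The only earlier proof of the filter criterion known to us is the one in [3].

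Our purpose is to simplify that proof. We keep its two basic tools, Rolle's theorem and the polynomial that vanishes at the sign changes. The simplification comes from counting all zeros of the error with multiplicity and dividing by this polynomial once. With $M$ sign changes the quotient has at most one zero, so it is bounded away from zero on an entire band. A second optimal filter can then be written down immediately.

Section II sets up the problem, and Section III contains the whole proof. Section IV compares it with the original. Two examples are given in Section V, followed by a discussion in Section VI.

## II. Problem Formulation

### A. The Design Problem

Fix $M\ge1$ and $0<\omega_p<\omega_s<\pi$. Let $W$ be positive and integrable on $\Omega=[0,\omega_p]\cup[\omega_s,\pi]$. The desired response $D$ equals 1 on the passband $[0,\omega_p]$ and 0 on the stopband $[\omega_s,\pi]$. A type-I filter of order $2M$ has amplitude response $A(\omega)=\sum_{n=0}^M a_n\cos(n\omega)$ with real $a_n$. It is *optimal* if it minimizes

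$$\int_\Omega W(\omega)\,|A(\omega)-D(\omega)|\,d\omega. \tag{1}$$

We call $A$ *nontrivial* if it is neither identically 0 nor identically 1. These two responses are also set aside in [3], in Proposition 1 and the paragraph following it, although the later theorems do not repeat the exclusion. Example 2 below shows that it is necessary.

### B. Notation and Definitions

We work in the variable $x=\cos\omega$ and keep the names $A$ and $D$. Then $A$ ranges over the space $\mathcal P_M$ of real polynomials of degree at most $M$. The bands become

$$I_0=[-1,\cos\omega_s],\qquad I_1=[\cos\omega_p,1],\qquad X=I_0\cup I_1,$$

and the error $E=A-D$ is the polynomial $A-j$ on $I_j$. With $w(x)=W(\arccos x)/\sqrt{1-x^2}$, write

$$\langle f,g\rangle=\int_X wfg\,dx,\qquad \|f\|=\int_X w|f|\,dx .$$

The weight $w$ is positive and integrable, and (1) equals $\|E\|$.

*Definition 1 (Sign Change):* A sign change of $E$ is an interior point of a band such that $E$ takes both positive and negative values in every neighborhood of that point.

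As in [3], a reversal of sign across the transition band is not counted. The number of sign changes is the same in $x$ as in $\omega$. For nontrivial $A$, the sign changes are the interior zeros of odd multiplicity. Multiplicities refer to the variable $x$ unless stated otherwise.

## III. Sign Changes and Uniqueness

### A. Characterization of an Optimal Filter

We begin by counting zeros, including those at the band edges.

*Lemma 1:* If $A\in\mathcal P_M$ is nontrivial, then $E$ has at most $M+1$ zeros in $X$, counted with multiplicity.

*Proof:* If $A$ is constant, then $E$ has no zeros. Otherwise, let $A-j$ have $n_j$ zeros in $I_j$. By Rolle's theorem, $A'$ has at least $n_j-1$ zeros in $I_j$, again with multiplicity. Hence $(n_0-1)+(n_1-1)\le\deg A'\le M-1$. ■

The next lemma is classical [4], [5]. We include its proof.

*Lemma 2:* Let $A$ be nontrivial and optimal, and let $s=\operatorname{sign}E$. For every $Q\in\mathcal P_M$:

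a) $\langle s,Q\rangle=0$;

b) $A+Q$ is optimal if and only if $E\,(E+Q)\ge0$ on $X$.

*Proof:* The quotient $(|E+tQ|-|E|)/t$ is bounded in absolute value by $|Q|$. As $t\to0$, it tends to $sQ$ outside the finitely many zeros of $E$. By dominated convergence, $t\mapsto\|E+tQ\|$ has derivative $\langle s,Q\rangle$ at its minimum point $t=0$. This proves a).

By a), $\|E\|=\langle s,E+Q\rangle$, so

$$\|E+Q\|-\|E\|=\int_X w\,\bigl(|E+Q|-s\,(E+Q)\bigr)\,dx .$$

The integrand is nonnegative, and where $E\ne0$ it vanishes exactly when $E(E+Q)\ge0$. Thus $A+Q$ is optimal if and only if this inequality holds almost everywhere, or equivalently, by continuity, everywhere on $X$. ■

Now let $A$ be nontrivial, let $z_1,\dots,z_k$ be the sign changes of $E$, and factor

$$E=TF,\qquad T(x)=\prod_{i=1}^k(x-z_i). \tag{2}$$

Division by $T$ lowers the multiplicity of each $z_i$ by one and leaves all other zeros unchanged. Hence $F$ is continuous on each band, and its interior zeros have even multiplicity. There are therefore signs $\sigma_0,\sigma_1\in\{-1,1\}$ such that

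$$\sigma_jF\ge0\quad\text{on } I_j,\qquad j=0,1. \tag{3}$$

*Theorem 1 (Characterization):* The error of a nontrivial optimal filter has $M$ or $M+1$ sign changes.

*Proof:* Lemma 1 gives $k\le M+1$. Since $I_0$ and $I_1$ are disjoint intervals, some polynomial $L$ of degree at most one has sign $\sigma_j$ on $I_j$ for both $j$. By (2) and (3), $TL$ has the sign of $E$ almost everywhere, so $\langle s,TL\rangle=\|TL\|>0$. Lemma 2a) shows that $TL\notin\mathcal P_M$. Therefore $k+1>M$. ■

### B. The Uniqueness Criterion

*Theorem 2 (Uniqueness):* A nontrivial optimal filter is the only optimal filter if and only if its error has $M+1$ sign changes.

*Proof:* If $A+Q$ is optimal, then $Q$ vanishes at every $z_i$. Otherwise $E+Q$ would have a fixed nonzero sign near $z_i$, and $E(E+Q)$ would take negative values, contrary to Lemma 2b). When $k=M+1$ this forces $Q=0$, so $A$ is unique.

If $k\ne M+1$, then $k=M$ by Theorem 1, so $T\in\mathcal P_M$. By Lemma 1, $F$ has at most one zero in $X$. Hence $|F|\ge\delta>0$ throughout one of the two bands. Let $I_j$ be the other band, and put $t=\sigma_j\delta$. Then $F(F+t)\ge0$ on the first band because $|t|\le|F|$, and on $I_j$ because $tF\ge0$. Consequently

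$$E\,(E+tT)=T^2F\,(F+t)\ge0\quad\text{on } X. \tag{4}$$

By Lemma 2b), $A+tT$ is a second optimal filter. ■

This completes the proof of the Grossmann–Eldar theorem. We record three consequences. The first is [3, Corollary 1].

*Corollary 1:* If the optimal filter is unique and nontrivial, then every zero of its error is simple, in $\omega$ as well as in $x$.

*Proof:* The $M+1$ sign changes exhaust the count in Lemma 1, so they are the only zeros and are simple in $x$. They are interior points, where $dx/d\omega=-\sin\omega\neq0$. ■

The second describes all solutions when uniqueness fails.

*Corollary 2:* Let $A$ be a nontrivial optimal filter whose error has $M$ sign changes, and let $m_j=\min_{I_j}|F|$. Then the optimal filters are exactly

$$A+\tau\sigma_0T,\qquad -m_0\le\tau\le m_1 .$$

*Proof:* Every optimal filter agrees with $A$ at $z_1,\dots,z_M$, and so has the form $A+tT$. By Lemma 2b), (3) and continuity, $A+tT$ is optimal exactly when $\sigma_j(F+t)\ge0$ on $I_j$ for both $j$, that is, when $\sigma_jt\ge-m_j$. Finally, $\sigma_1=-\sigma_0$, since otherwise $\langle s,\sigma_0T\rangle=\|T\|>0$. Set $\tau=\sigma_0t$. ■

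The third is a form of the criterion that needs no nontriviality assumption.

*Corollary 3:* There is more than one optimal filter if and only if the error of some optimal filter has exactly $M$ sign changes.

*Proof:* A filter whose error has $M\ge1$ sign changes is nontrivial, so Theorem 2 applies to it. Conversely, if there are two optimal filters, then by convexity there are infinitely many, and one of them is nontrivial. Its error has $M$ sign changes by Theorems 1 and 2. ■

## IV. Comparison With the Original Proof

The use of Rolle's theorem, of a test polynomial with the sign of the error, and of a perturbation along $T$ all come from [3]. The argument that $M+1$ sign changes imply uniqueness is the standard one, used in [3], [6] and [7]. The difference lies in the converse, which occupies Appendix III of [3] and is the second paragraph of the proof of Theorem 2 here.

The original argument has two stages. First, a separate lemma determines the signs of the error at both edges of the transition band by eliminating three of the four possible patterns. Second, the stopband is cut at the sign changes. On each piece the zeros at its ends are divided out of both $A$ and $T$, a step size is obtained by comparing the quotients, and the smallest step is taken. This stage is presented for $M=4$ with the help of a figure.

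Neither stage is needed above. The proof of Theorem 2 works whatever the signs $\sigma_0,\sigma_1$ are, so they are never determined. A single quotient and a single lower bound give the step size for every $M$.

Counting all zeros also settles a point that the original construction leaves implicit. That construction always shrinks the stopband error, which requires $F$ to have no zero in the stopband. Such a zero can occur, as Example 1 shows. Lemma 1 guarantees that the passband is then free of zeros of $F$, and our choice of $t$ covers both situations at once.

## V. Examples

We return to the variable $\omega$.

*Example 1—A Segment of Optimal Filters:* Take $M=1$, $W=1$, and

$$\alpha=\arctan(2/\sqrt3),\qquad \omega_p=\alpha-\pi/6,\qquad\omega_s=\alpha+\pi/6 .$$

Let $u=1$ on $[\omega_s,\alpha+\pi/2]$ and $u=-1$ on the rest of $\Omega$. Then

$$\int_\Omega u\,d\omega=2\alpha-\omega_p-\omega_s=0,\qquad \int_\Omega u\cos\omega\,d\omega=2\cos\alpha-\sqrt3\sin\alpha=0 .$$

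Every response $B=b_0+b_1\cos\omega$ therefore satisfies

$$\int_\Omega|B-D|\,d\omega\ \ge\ \int_\Omega u\,(B-D)\,d\omega=\omega_p, \tag{5}$$

with equality exactly when $u(B-D)\ge0$ almost everywhere. For $B=t(\cos\omega+\sin\alpha)$, this happens if and only if $0\le t\le t^*=1/(1+\sin\alpha)$.

For $0<t\le t^*$ the error has one sign change, at $\alpha+\pi/2$, so the case $k=M$ does occur. At $t=t^*$ the error has an additional zero at $\omega=0$, and $t$ can be moved in only one direction. Replacing $B(\omega)$ by $1-B(\pi-\omega)$ and reflecting the bands gives a low-pass problem in which the additional zero lies in the stopband, at $\omega=\pi$.

*Example 2—A Trivial Optimal Filter:* In Example 1, lower the passband weight to $1/2$. By (5), the cost of $B$ is now

$$\frac12\int_\Omega|B-D|\,d\omega+\frac12\int_{\omega_s}^{\pi}|B|\,d\omega\ \ge\ \frac{\omega_p}{2}+\frac12\int_{\omega_s}^{\pi}|B|\,d\omega .$$

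The response $B=0$ has cost $\omega_p/2$, and is thus the unique optimum. Its error has no sign changes, so Theorems 1 and 2 would both be false if $A=0$ were admitted. The same reflection gives the corresponding example for $A=1$.

## VI. Discussion

The characterization of nontrivial $L_1$-optimal low-pass filters and their uniqueness criterion both follow from the factorization (2), Rolle's theorem, and the first-order optimality condition. The weight need only be positive and integrable, so the differentiability assumed in [3] plays no part in these results. High-pass filters are covered by replacing $A$ and $D$ with $1-A$ and $1-D$.

The restriction to two bands enters in Lemma 1, where each band costs one zero in Rolle's theorem, and in the choices of $L$ and $t$. We make no claim about multiband filters.
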